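# The exact convergence ball of a bi-parametric scheme, and of other multipoint schemes, on large Gaussian polynomial systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ball convergence theorems give a distance from the solution that suffices for convergence. We find the exact threshold for well-conditioned convergence on Gaussian polynomial systems of fixed degree, as the dimension tends to infinity. The derivative at the solution is the identity, and the direction of the initial error is independent of the system. We treat multipoint schemes of order $p\ge2$ with constant real coefficients, built from operator values, first derivatives and linear solves. They include a known bi-parametric scheme of order six.

Each such scheme has a deterministic radius $R$. From a fixed distance below $R$, it converges with order $p$ and uniformly bounded inverses, with probability tending to one. From a fixed distance above $R$, it meets within a bounded number of steps a linear system whose condition number tends to infinity in probability. An algebraic recursion gives $R$ with relative error $O(p^{-n})$ after $n$ steps. For Newton's method, $R$ solves an explicit polynomial equation, and beyond $R$ each sufficiently late fixed iterate tends to infinity in probability. We also find the supremum of $R$ over the class.

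**Keywords**

Bi-parametric iterative scheme, ball convergence, random polynomial system, sharp threshold, rooted trees.

**AMS Subject Classification**

65H10, 65J15, 60B20, 49M15.

**Contents**

1. Introduction
2. Ball convergence
3. Numerical examples

References

## 1. Introduction

Let $G$ be a Fréchet differentiable operator between Banach spaces, and let $x_*$ be a solution of

$$G(x)=0 \tag{1.1}$$

at which $G'$ is invertible. Bahl, Cordero, Sharma and Torregrosa [2] introduced the sixth order scheme

$$\begin{aligned}
y_n&=x_n-\tfrac23G'(x_n)^{-1}G(x_n),\\
z_n&=x_n-\big[I+\tfrac34M_n\big(I+6(4I-3\alpha M_n)^{-1}M_n\big)\big]G'(x_n)^{-1}G(x_n),\\
x_{n+1}&=z_n-(\beta G'(x_n)+\gamma G'(y_n))^{-1}(G'(x_n)+\delta G'(y_n))G'(x_n)^{-1}G(z_n).
\end{aligned} \tag{1.2}$$

Here $M_n=I-G'(x_n)^{-1}G'(y_n)$, the real parameters $\alpha$ and $\gamma\ne-1$ are free, $\beta=(2-3\gamma)/5$ and $\delta=(2\gamma-3)/5$.

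Argyros and George [1] asked how near to $x_*$ the initial point must be, and derived a sufficient radius from Lipschitz-type conditions. The prototype of such results is the radius $2/(3L)$ for Newton's method, which is sharp for the worst operator and the worst initial point [14, 16, 17]. A sufficient radius does not say where a scheme stops working on a typical problem. Nor can two schemes be ranked by comparing lower bounds for their radii.

We answer these questions for the systems

$$G_N(x)=x+H_N(x),\qquad H_N(x)=\sum_{k=2}^d a_kT_k(x^{\otimes k}),\qquad x\in\mathbb R^N. \tag{1.3}$$

The degree $d\ge2$ and the numbers $a_k\ge0$, with $a_d>0$, are fixed. The matrices $T_k:(\mathbb R^N)^{\otimes k}\to\mathbb R^N$ have independent $\mathcal N(0,1/N)$ entries. The solution is $x_*=0$, and the norm is Euclidean. Put

$$\xi(t)=\sum_{k=2}^d a_k^2t^k .$$

As a motivating example, take $\xi(t)=t^2$. For a fixed unit vector $\theta$, the restriction of $H_N'(\theta)$ to $\theta^\perp$ is $\sqrt2$ times a Gaussian matrix whose norm tends to $2$. The Lipschitz and center-Lipschitz constants of $G_N'$ are therefore at least $2\sqrt2-o(1)$. The radii in [1, 14, 16] are then at most $0.236$ for large $N$. We show that the actual threshold of Newton's method is $1/\sqrt3=0.577\ldots$

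Our results for (1.3), as $N\to\infty$ with an initial direction independent of the system, are the following.

- Every scheme of the form (2.1) below and of order at least two has a sharp, computable radius $R$. It separates well-conditioned convergence from the occurrence of an asymptotically singular linear system (Theorem 2.3). This covers every member of (1.2).
- For Newton's method, $\sum_k(k^2-k+1)a_k^2R^{2k-2}=1$. Beyond $R$, each sufficiently late fixed iterate tends to infinity in probability (Theorem 2.6).
- The supremum of $R$ over the class is the positive root of $\xi'(r^2)=1$. It is approached by schemes of arbitrarily high order (Theorem 2.7).

The ensemble (1.3) is a case of the model of Fedeli, Fyodorov and Ipsen [10]. They computed the mean density of its other zeros and found a ball free of them, leaving the dynamics open. Work on Smale's 17th problem, such as [5, 13], bounds the cost of finding some zero of a Gaussian system.

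The closest methods come from the study of deterministic limits of algorithms in high dimension. Benning and Döring [3] treat gradient span algorithms on Gaussian fields, which excludes inversion of the Jacobian. Chandrasekher, Pananjady and Thrampoulidis [8] treat higher order updates with fresh data at each step. Celentano, Cheng, Pananjady and Verchand [7] treat first order and strongly convex-concave saddle updates that reuse one Gaussian matrix.

Like [7], we combine Gaussian conditioning [4] with Gordon's inequality [11, 15] and describe the limit in a Hilbert space. Here each Jacobian depends on all earlier ones, and its invertibility is part of what must be decided. Expansions over trees are classical in numerical analysis [6], and their asymptotic orthogonality for random matrix iterations is used in [12]. The link between Newton's method and Strahler numbers comes from [9]. We know of no earlier determination of the thresholds above.

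Section 2 contains the theorems and their proofs. Section 3 evaluates and compares some radii.

## 2. Ball convergence

We first specify the schemes, and then construct their radii. A *scheme* is a rule $x\mapsto\Phi(x)$ that computes in turn

$$u_j=A_j^{-1}b_j,\qquad A_j=\sum_ic_{ji}G'(w_{ji}),\qquad \sum_ic_{ji}=1,\qquad j=1,\dots,\nu . \tag{2.1}$$

At stage $j$, a *node* is $x$ plus a linear combination of $u_1,\dots,u_{j-1}$. The $w_{ji}$ are nodes. The vector $b_j$ is a linear combination of vectors $G(w)$ and $G'(w)u_i$, where $w$ is a node and $i<j$. The output $\Phi(x)$ is $x$ plus a linear combination of $u_1,\dots,u_\nu$. All sums are finite and all coefficients are fixed real numbers. Necessarily $A_1=G'(x)$.

Let $p\ge2$ be an integer. The scheme has *order $p$* if $\Phi(x)=O(\|x\|^p)$ for every continuous polynomial map $G$ of a real Hilbert space with $G(0)=0$ and $G'(0)=I$.

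To write (1.2) in this form, put $J_c=(1-c)G'(x)+cG'(y)$. Then

$$\begin{gathered}
u_1=G'(x)^{-1}G(x),\qquad y=x-\tfrac23u_1,\qquad u_2=J_0^{-1}(J_0-J_1)u_1,\\
u_3=J_{3\alpha/4}^{-1}(J_0-J_1)u_2,\qquad z=x-u_1-\tfrac34u_2-\tfrac98u_3,\qquad u_4=J_0^{-1}G(z),\\
u_5=J_{\gamma/(\beta+\gamma)}^{-1}\frac{(J_0+\delta J_1)u_4}{\beta+\gamma},\qquad \Phi(x)=z-u_5 .
\end{gathered} \tag{2.2}$$

Its order is six in our sense. Indeed, with $u=u_1$, $B=J_0^{-1}G''(x)$ and $C=J_0^{-1}G'''(x)$, we have $M=\frac23B(u,\cdot)-\frac29C(u,u,\cdot)+O(\|x\|^3)$. Both $z$ and $x_*=0$ therefore equal

$$x-u-\tfrac12B(u,u)+\tfrac16C(u,u,u)-\tfrac12B(u,B(u,u))+O(\|x\|^4).$$

The operator applied to $G(z)$ is $(I+\frac32M+O(\|x\|^2))J_0^{-1}=I+O(\|x\|^2)$. Hence $\Phi(x)=O(\|x\|^6)$.

**LEMMA 2.1.** *Fix a scheme of order $p$ and $\Theta>0$. There are $\rho,C>0$ with the following property. Let $G(x)=x+\sum_ka_kB_k(x,\dots,x)$ on a real Hilbert space, where $B_k$ is $k$-linear and $\|B_k\|\le\Theta$. If $\|x\|\le\rho$, then $\|A_j-I\|\le\frac12$ for all $j$, and*

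$$\|\Phi(x)\|\le C\|x\|^p\le\tfrac12\|x\|.$$

*Proof.* After complexification, $\|B_k\|\le2^k\Theta$. Induction on $j$ gives $\rho_1,C_1>0$, depending only on the scheme, $\xi$ and $\Theta$, such that $\|A_j-I\|\le\frac12$ and $\|u_j\|,\|\Phi(x)\|\le C_1\|x\|$ for complex $x$ with $\|x\|\le\rho_1$. For a real unit vector $\theta$, the map $t\mapsto\Phi(t\theta)$ is holomorphic for $|t|<\rho_1$. It is bounded by $C_1\rho_1$ and vanishes to order $p$ at zero. The Schwarz lemma completes the proof. □

The radius is defined through a single deterministic operator. Consider the finite ordered rooted trees whose internal vertices have between $2$ and $d$ children. Such a tree is either a leaf $\bullet$, or a root with subtrees $\tau_1,\dots,\tau_k$, written $[\tau_1,\dots,\tau_k]$. Let $|\tau|$ be the number of leaves.

Let $\mathcal F$ be the real Hilbert space with orthonormal basis $(e_\tau)$, and put $e=e_\bullet$. Let $\pi_m$ be the orthogonal projection onto the finite-dimensional space $\mathcal F_m=\operatorname{span}\{e_\tau:|\tau|\le m\}$. Extend the rule $[e_{\tau_1},\dots,e_{\tau_k}]=e_{[\tau_1,\dots,\tau_k]}$ to a $k$-linear map of norm one on $\mathcal F$. The *model operator* is

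$$\mathcal G(w)=w+\mathcal H(w),\qquad \mathcal H(w)=\sum_{k=2}^da_k[\underbrace{w,\dots,w}_{k}].$$

All brackets are orthogonal to $e$. With $t=\langle w,w'\rangle$, we have

$$\begin{aligned}
\langle\mathcal H(w),\mathcal H(w')\rangle&=\xi(t),\\
\langle\mathcal H'(w)v,\mathcal H(w')\rangle&=\xi'(t)\langle v,w'\rangle,\\
\langle\mathcal H'(w)v,\mathcal H'(w')v'\rangle&=\xi'(t)\langle v,v'\rangle+\xi''(t)\langle v,w'\rangle\langle w,v'\rangle .
\end{aligned} \tag{2.3}$$

Brackets increase the number of leaves, so for $m\ge0$

$$\pi_{m+1}\mathcal H(w)=\pi_{m+1}\mathcal H(\pi_mw),\qquad \pi_{m+1}\mathcal H'(w)=\pi_{m+1}\mathcal H'(w)\pi_m . \tag{2.4}$$

Given finitely many $w_i\in\mathcal F$ and real numbers $c_i$ with sum one, define $\mathcal A=\sum_ic_i\mathcal G'(w_i)=I+\mathcal W$, and define $\sigma\ge0$ by

$$\sigma^2=\sum_{i,j}c_ic_j\xi'(\langle w_i,w_j\rangle)=\sum_kka_k^2\Big\|\sum_ic_iw_i^{\otimes(k-1)}\Big\|^2 . \tag{2.5}$$

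**LEMMA 2.2.** *If $\sigma<1$, then $\mathcal A$ is invertible. If $\sigma\ge1$, then $e\notin\mathcal A\mathcal F$.*

*Proof.* By (2.3),

$$\|\mathcal Wv\|^2=\sigma^2\|v\|^2+\sum_{i,j}c_ic_j\xi''(\langle w_i,w_j\rangle)\langle v,w_i\rangle\langle v,w_j\rangle .$$

The last sum is nonnegative, because $\xi''$ has nonnegative coefficients. It vanishes when $v$ is orthogonal to all the $w_i$.

If $\sigma<1$, then $\mathcal A$ is thus a finite rank perturbation of an invertible operator. It is injective by (2.4), and hence invertible by the Fredholm alternative. If $\mathcal Av=e$, then $\|v\|^2=1+\|\mathcal Wv\|^2\ge1+\sigma^2\|v\|^2$. This is impossible for $\sigma\ge1$. □

Let $r_0$ be the positive root of

$$\xi'(r^2)=1 .$$

By Lemma 2.2, $\mathcal G'(w)$ is invertible exactly when $\|w\|<r_0$. The *model run* is the sequence $\hat x_n=\hat x_n(r)$ obtained by applying the scheme to $\mathcal G$ from $\hat x_0=re$. It stops at the first operator in (2.1) that is not invertible. Set

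$$r_n=\sup\{r>0:\ \hat x_n(r)\text{ exists and }\|\hat x_n(r)\|<r_0\}.$$

Since $A_1=G'(x)$, we have $r_0\ge r_1\ge\cdots$. The *radius* of the scheme is

$$R=\lim_{n\to\infty}r_n . \tag{2.6}$$

Remark 2.8(a) reduces the computation of $r_n$ to scalar algebra.

We use the conditions (H):

**(h1)** $G=G_N$ is given by (1.3), with $\xi$ independent of $N$.

**(h2)** $\Phi$ is a fixed scheme of order $p\ge2$, and $x_{n+1}=\Phi(x_n)$.

**(h3)** $x_0=r\theta$, where $r>0$ is fixed and $\theta$ is a unit vector, deterministic or independent of $G_N$.

All iterates exist almost surely. Indeed, each determinant encountered is a rational function of the Gaussian entries that equals one when they all vanish. We write *w.h.p.* for "with probability tending to one as $N\to\infty$". Limits of random quantities as $N\to\infty$ are in probability.

**THEOREM 2.3.** *Assume (H), and let $R$ be given by (2.6).*

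*(i) Let $\rho$ be given by Lemma 2.1 with $\Theta=1$. Then $0<R\le r_0$, and for every $n$*

$$r_n(\rho/r_0)^{1/p^n}\le R\le r_n . \tag{2.7}$$

*(ii) Let $r<R$. Then $\|x_n-x_*\|\to\|\hat x_n(r)\|$ for each fixed $n$. For each $\lambda\in(r/R,1)$ there is a constant $K$ such that, w.h.p., all inverses in the entire iteration have norm at most $K$ and*

$$\|x_n-x_*\|\le r_0\lambda^{p^n}\qquad\text{for all }n\ge0 . \tag{2.8}$$

*(iii) Let $r>R$. There are $n$ and $j$, independent of $N$, such that the matrix $A_j$ formed at $x_n$ satisfies $\|A_j^{-1}\|\to\infty$. Its condition number also tends to infinity.*

The proof needs two more lemmas and three standard facts. We may take $\theta$ deterministic. Regard $T=(T_2,\dots,T_d)$ as one Gaussian matrix on $E=\bigoplus_{k=2}^d(\mathbb R^N)^{\otimes k}$.

**(F1)** There is $\Theta=\Theta(d)$ such that, w.h.p., each $T_k$ has norm at most $\Theta$ as a $k$-linear map. To see this, take a $\frac1{2k+2}$-net of the unit sphere with at most $(4k+5)^N$ points. The norm is at most twice the maximum of $|\langle v_0,T_k(v_1\otimes\cdots\otimes v_k)\rangle|$ over the net, and a union bound applies. Consequently, w.h.p., $H_N$ and $H_N'$ are bounded and Lipschitz on each ball, with constants independent of $N$.

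**(F2)** (Gaussian conditioning, as in [4].) Let $E_0\subseteq E_1\subseteq\cdots$ be subspaces of $E$, where $E_0$ is deterministic and $E_{j+1}$ is determined by the observations $T|_{E_0},\dots,T|_{E_j}$. Given these observations, $T|_{E_j^\perp}$ has independent $\mathcal N(0,1/N)$ entries in any orthonormal basis determined by them. This follows by induction from rotation invariance.

**(F3)** (Gordon's inequality [11], in the form of [15].) Let $S$ be a compact subset of a Euclidean space. Let $v:S\to\mathbb R^{N'}$ and $\Lambda:S\times\mathbb R^N\to\mathbb R$ be continuous. Let $Z\in\mathbb R^{N\times N'}$, $g\in\mathbb R^N$ and $h\in\mathbb R^{N'}$ have independent $\mathcal N(0,1/N)$ entries. For every real $t$,

$$\begin{aligned}
&\mathbb P\Big\{\min_{\omega\in S}\max_{\|l\|=1}\big(\langle l,Zv(\omega)\rangle+\Lambda(\omega,l)\big)<t\Big\}\\
&\qquad\le2\,\mathbb P\Big\{\min_{\omega\in S}\max_{\|l\|=1}\big(\|v(\omega)\|\langle g,l\rangle+\langle h,v(\omega)\rangle+\Lambda(\omega,l)\big)\le t\Big\}.
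\end{aligned}$$

The usual statement has $v(\omega)=\omega$. To obtain this one, apply it to the vectors $(v(\omega),\varepsilon\omega)$ and let $\varepsilon\to0$.

Define random vectors in $\mathbb R^N$ by

$$f_\bullet=\theta,\qquad f_{[\tau_1,\dots,\tau_k]}=T_k(f_{\tau_1}\otimes\cdots\otimes f_{\tau_k}).$$

Let $\iota$ be the linear map on $\mathcal F_{\rm fin}=\bigcup_m\mathcal F_m$ with $\iota e_\tau=f_\tau$. On $\mathcal F_{\rm fin}$ we have the exact identities

$$G_N(\iota w)=\iota\mathcal G(w),\qquad G_N'(\iota w)\iota v=\iota\mathcal G'(w)v . \tag{2.9}$$

For random vectors $v^N\in\mathbb R^N$ and $v\in\mathcal F$, write $v^N\rightsquigarrow v$ if

$$\|v^N-\iota\phi\|\to\|v-\phi\|\qquad\text{for every }\phi\in\mathcal F_{\rm fin}.$$

In particular, this gives $\|v^N\|\to\|v\|$.

**LEMMA 2.4.** *For all trees, $\langle f_\tau,f_{\tau'}\rangle\to\langle e_\tau,e_{\tau'}\rangle$. The relation $\rightsquigarrow$ respects linear combinations. If $w^N\rightsquigarrow w$ and $v^N\rightsquigarrow v$, then $G_N(w^N)\rightsquigarrow\mathcal G(w)$ and $G_N'(w^N)v^N\rightsquigarrow\mathcal G'(w)v$.*

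*Proof.* List the trees as $\tau_1=\bullet,\tau_2,\dots$ with nondecreasing numbers of leaves. For $j\ge2$ we have $f_{\tau_j}=T\omega_j$, where $\omega_j\in E$ is a tensor product of earlier vectors.

Suppose that $f_{\tau_1},\dots,f_{\tau_{j-1}}$ are asymptotically orthonormal. Then so are $\omega_2,\dots,\omega_j$. The projection of $\omega_j$ onto the span of its predecessors therefore has coefficients tending to zero, so its image under $T$ tends to zero. By (F2), the image of the remaining component is conditionally a centered Gaussian vector with covariance $(1+o(1))I/N$. Its norm tends to one, and its inner products with the earlier vectors tend to zero. This proves the first assertion.

By the triangle inequality, $v^N\rightsquigarrow v$ is now equivalent to the following criterion:

$$\text{for each }\varepsilon>0\text{ there is }\phi\in\mathcal F_{\rm fin}\text{ with }\|v-\phi\|\le\varepsilon\text{ and }\|v^N-\iota\phi\|\le\varepsilon\text{ w.h.p.} \tag{2.10}$$

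The other assertions follow from (2.9), (2.10) and (F1). □

The main step is to carry this correspondence through a linear solve.

**LEMMA 2.5.** *Let $w_i^N\rightsquigarrow w_i$, $b^N\rightsquigarrow b$ and $\sum_ic_i=1$. Put $A_N=\sum_ic_iG_N'(w_i^N)$, and let $\mathcal A$ and $\sigma$ be as in (2.5).*

*(a) If $\sigma<1$, then $\|A_N^{-1}\|\le K$ w.h.p. for some constant $K$, and $A_N^{-1}b^N\rightsquigarrow\mathcal A^{-1}b$.*

*(b) If $\sigma\ge1$ and $b\notin\mathcal A\mathcal F$, then for every $K$, w.h.p., the equation $A_Nu=b^N$ has no solution with $\|u\|\le K$.*

*Proof. Step 1: a scalar function.* For nonnegative $\sigma,\eta_1,\eta_2,s$, put $\Omega=(\eta_2^2+\sigma^2s^2)^{1/2}$ and

$$\psi(\sigma,\eta_1,\eta_2,s)=\min_{0\le\varphi\le\pi/2}\Big\{\sqrt{\eta_1^2+\Omega^2+s^2-2\Omega s\cos\varphi}-\sigma s\sin\varphi\Big\}.$$

This function is continuous. The radicand minus $\sigma^2s^2\sin^2\varphi$ equals

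$$\eta_1^2+\eta_2^2\sin^2\varphi+(\Omega\cos\varphi-s)^2 .$$

Hence $\psi>0$ in each of the three cases

$$\eta_1>0;\qquad\quad \sigma<1,\ \eta_2=0,\ s>0;\qquad\quad \sigma\ge1,\ \eta_2>0 . \tag{2.11}$$

In the second case we use $\Omega<s$, and in the third $\Omega>s$.

*Step 2: finitely supported data.* Suppose for now that $w_i,b\in\mathcal F_m$, $w_i^N=\iota w_i$ and $b^N=\iota b$. Put $V=\iota\mathcal F_m$. Write $u\in\mathbb R^N$ as $u=\iota\zeta+v$, with $\zeta\in\mathcal F_m$ and $v\perp V$, and set

$$y=\mathcal A\zeta-b,\qquad \eta_1=\|\pi_my\|,\qquad \eta_2=\|y-\pi_my\|,\qquad s=\|v\| .$$

We claim that for all $K',\varepsilon>0$, w.h.p.,

$$\|A_Nu-b^N\|\ge\psi(\sigma,\eta_1,\eta_2,s)-\varepsilon\qquad\text{whenever }\|\zeta\|,s\le K' . \tag{2.12}$$

Reveal the vectors $f_\tau$ with $|\tau|\le m$ as in Lemma 2.4. Then reveal $T$ on $E_V=\bigoplus_kV^{\otimes k}$. This determines $\iota y$ for every $\zeta$. For $v\perp V$ we have $A_Nv=v+TQv$, where

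$$Qv=\bigoplus_ka_k\sum_ic_i\sum_{l=1}^k(w_i^N)^{\otimes(l-1)}\otimes v\otimes(w_i^N)^{\otimes(k-l)}\ \in E_V^\perp .$$

Terms with different $l$ are orthogonal. Thus $\|Qv\|=\sigma_N\|v\|$, where $\sigma_N$ is given by (2.5) with the $w_i^N$, and $\sigma_N\to\sigma$. By (F2), the conditional law of $TQ$ is that of $\sigma_NZ$, where $Z:V^\perp\to\mathbb R^N$ has independent $\mathcal N(0,1/N)$ entries. So we may write

$$A_Nu-b^N=\iota y+v+\sigma_NZv .$$

Apply (F3) conditionally, with parameter $(\zeta,v)$, vector $\sigma_Nv$ and $\Lambda=\langle l,\iota y+v\rangle-\psi(\sigma,\eta_1,\eta_2,s)$. It reduces (2.12) to the uniform estimate

$$\|\iota y+\sigma_Nsg+v\|+\sigma_N\langle h,v\rangle\ge\psi(\sigma,\eta_1,\eta_2,s)-o(1), \tag{2.13}$$

where $g\in\mathbb R^N$ and $h\in V^\perp$ are new independent Gaussian vectors.

The vector $y$ ranges over a bounded subset of a fixed finite-dimensional subspace of $\mathcal F_{\rm fin}$. By Lemma 2.4, the following hold uniformly, up to errors tending to zero:

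- the component of $\iota y+\sigma_Nsg$ in $V$ has norm $\eta_1$;
- its component $a$ in $V^\perp$ has norm $\Omega$;
- $\langle a,h\rangle=0$ and $\|h\|=1$.

Choose $\varphi\in[0,\pi/2]$ with $|\langle h,v\rangle|=s\|h\|\sin\varphi$. Then $\langle a,v\rangle\ge-\Omega s\cos\varphi-o(1)$. Expanding the square of the norm gives (2.13), and hence (2.12).

*Step 3: approximation.* For general data, let a tilde denote the objects formed from $\pi_mw_i$ and $\pi_mb$ as in Step 2. There are positive numbers $\varepsilon_m\to0$ that bound

$$\|\tilde{\mathcal A}-\mathcal A\|,\qquad|\tilde\sigma-\sigma|,\qquad\|\tilde b-b\| .$$

By (F1), they can be chosen so that, for each fixed $m$, they also bound $\|\tilde A_N-A_N\|$ and $\|\iota\tilde b-b^N\|$ w.h.p. We now bound $\psi$ from below independently of $m$.

*Step 4: proof of (a).* By Lemma 2.2, there are $\sigma_1<1$ and $\kappa$ such that $\tilde\sigma\le\sigma_1$ and $\|\tilde{\mathcal A}\|,\|\tilde{\mathcal A}^{-1}\|\le\kappa$ for all large $m$. Apply Step 2 with right side zero, so that $y=\tilde{\mathcal A}\zeta$.

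By (2.4), $\pi_m\tilde{\mathcal A}=\pi_m\tilde{\mathcal A}\pi_m$, and this operator is injective on $\mathcal F_m$. Therefore $\zeta=\pi_m\tilde{\mathcal A}^{-1}\pi_my$, which gives $\|\zeta\|\le\kappa\eta_1$. If $\|\zeta\|+s=1$, the nonnegative arguments of $\psi$ satisfy

$$\tilde\sigma\le\sigma_1,\qquad\eta_1\le\kappa,\qquad\eta_2\le\kappa^2\eta_1,\qquad1-\kappa\eta_1\le s\le1 .$$

These inequalities define a compact set independent of $m$. On it $\psi\ge c>0$, by the first two cases of (2.11).

Fix a large $m$ with $\varepsilon_m<c/8$. Since $\|u\|\le2(\|\zeta\|+s)$ w.h.p., estimate (2.12) gives $\|\tilde A_Nu\|\ge c\|u\|/4$ for all $u$, w.h.p. Hence $\|A_N^{-1}\|\le K=8/c$ w.h.p.

For $\phi\in\mathcal F_{\rm fin}$ we then have, w.h.p.,

$$\|A_N^{-1}b^N-\iota\phi\|\le K\|b^N-A_N\iota\phi\|.$$

The right side tends to $K\|b-\mathcal A\phi\|$. Taking $\phi$ near $\mathcal A^{-1}b$ and using (2.10) proves (a).

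*Step 5: proof of (b).* The image under $\mathcal A$ of the closed ball of radius $2K$ is weakly compact and does not contain $b$. It is therefore at a positive distance from $b$. So there are $c_1,C_1>0$ such that, for all large $m$,

$$c_1\le\|\tilde{\mathcal A}\zeta-\tilde b\|\le C_1\qquad\text{whenever }\|\zeta\|\le2K.$$

Use the first and third cases of (2.11), compactness, and continuity in $\sigma$. They give $c>0$ such that $\psi(\tilde\sigma,\eta_1,\eta_2,s)\ge c$ for all large $m$ and all $\|\zeta\|,s\le2K$.

Fix such an $m$ with $(K+1)\varepsilon_m<c/2$. W.h.p., $\|u\|\le K$ implies $\|\zeta\|,s\le2K$. Then (2.12) gives $\|A_Nu-b^N\|\ge c/2-(K+1)\varepsilon_m>0$. □

*Proof of Theorem 2.3.* (i) For $0<t\le1$, define a contraction of $\mathcal F$ by $\Delta_te_\tau=t^{|\tau|}e_\tau$. It satisfies

$$\mathcal G(\Delta_tw)=\Delta_t\mathcal G(w),\qquad\mathcal G'(\Delta_tw)\Delta_t=\Delta_t\mathcal G'(w).$$

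By the last expression in (2.5), replacing the $w_i$ by $\Delta_tw_i$ does not increase $\sigma$. Lemma 2.2 and induction show that the model run from $tre$ continues at least as long as the run from $re$, and that

$$\hat x_n(tr)=\Delta_t\hat x_n(r).$$

Lemma 2.1 gives $\|\hat x_n(tr)\|=O(t^{p^n})$ as $t\to0$. Hence $\hat x_n(r)$ is supported on trees with at least $p^n$ leaves. Comparing $r$ with radii approaching $r_n$ from below, we obtain

$$\|\hat x_n(r)\|\le r_0(r/r_n)^{p^n}\qquad(0<r<r_n). \tag{2.14}$$

We have $\rho<r_0$, because $\mathcal G'(\rho e)$ is invertible. If $r<r_n(\rho/r_0)^{1/p^n}$, then $\|\hat x_n(r)\|\le\rho$. By Lemma 2.1 the model run never stops, so $r\le R$. This proves (2.7). The case $n=0$ gives $R\ge\rho$.

(ii) If $r<R$, every solve in the model run has $\sigma<1$. By Lemmas 2.4 and 2.5(a), $x_n\rightsquigarrow\hat x_n$ for each $n$. The inverses in any fixed number of iterations are bounded w.h.p.

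Let $\rho',C$ be given by Lemma 2.1 for the constant $\Theta$ in (F1). Put $C_0=\max\{C^{1/(p-1)},1/\rho',1/r_0\}$, and choose $n_0$ with

$$C_0r_0(r/R)^{p^{n_0}}<\lambda^{p^{n_0}}.$$

By (2.14), w.h.p. (2.8) holds for $n\le n_0$, and $C_0\|x_{n_0}\|\le\lambda^{p^{n_0}}$. From then on Lemma 2.1 applies. All later inverses have norm at most $2$, and $C_0\|x_{n+1}\|\le(C_0\|x_n\|)^p$. This gives (2.8) for all $n$.

(iii) If $r>R$, the model run stops. Let $\mathcal A$ be its first operator with $\sigma\ge1$, and let $A_j$ be the corresponding matrix in the iteration for $G_N$. Lemmas 2.4 and 2.5(a) apply to all earlier operations, so the nodes of $A_j$ correspond under $\rightsquigarrow$ to those of $\mathcal A$.

Now $\theta\rightsquigarrow e$, and $e\notin\mathcal A\mathcal F$ by Lemma 2.2. Lemma 2.5(b) gives $\|A_j^{-1}\theta\|\to\infty$. Finally, $\|A_j\theta\|\to\|\mathcal Ae\|\ge1$, so the condition number tends to infinity. □

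For Newton's method the radius is explicit, and the iterates themselves become unbounded beyond it. Put $\chi(t)=\sum_k(k-1)^2a_k^2t^k$.

**THEOREM 2.6.** *Assume (H), with $\Phi(x)=x-G'(x)^{-1}G(x)$. Then $R$ is the positive root of*

$$\sum_{k=2}^d(k^2-k+1)a_k^2R^{2k-2}=1 . \tag{2.15}$$

*Put $q_0=r^2$ and, as long as $\xi'(q_n)<1$,*

$$q_{n+1}=\frac{\chi(q_n)}{1-\xi'(q_n)} . \tag{2.16}$$

*Then $\|x_n\|^2\to q_n$ whenever $q_n$ is defined. If $r>R$, the $q_n$ increase until $\xi'(q_{n_0})\ge1$ for some $n_0$, and $\|x_n\|\to\infty$ for every fixed $n>n_0$.*

*Proof.* The Strahler number of a leaf is $0$. For any other tree, take the largest Strahler number among the subtrees at its root, and add one if that value occurs more than once. Let $\mathcal S_n$ be the closed span of the $e_\tau$ with Strahler number $n$. Then $\hat x_0\in\mathcal S_0$.

Suppose that $\hat x_n\in\mathcal S_n$ and $\|\hat x_n\|^2=q_n$. With $\mathcal W=\mathcal H'(\hat x_n)$, the equation for the next iterate is

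$$u+\mathcal Wu=b,\qquad b=\sum_k(k-1)a_k[\hat x_n,\dots,\hat x_n]\in\mathcal S_{n+1}.$$

The operator $\mathcal W$ maps $\mathcal S_{n+1}$ into itself. By (2.4), any solution satisfies $\pi_mu=\pi_m\sum_{j<m}(-\mathcal W)^jb$ for all $m$. Thus $u\in\mathcal S_{n+1}$, and in particular $u\perp\hat x_n$.

Each tree in $\mathcal Wu$ has a subtree at its root with Strahler number $n+1$, and no tree in $b$ has one. So $\mathcal Wu\perp b$, and (2.3) yields

$$\|u\|^2=\chi(q_n)+\xi'(q_n)\|u\|^2 . \tag{2.17}$$

This proves by induction that $\|\hat x_n\|^2=q_n$. Lemmas 2.4 and 2.5(a) give $\|x_n\|^2\to q_n$.

The ratio $q_{n+1}/q_n$ is a strictly increasing function of $q_n$. It equals one when $\chi(q_n)/q_n+\xi'(q_n)=1$. Below this value the model run never stops. Above it, $q_n$ grows at least geometrically until $\xi'(q_{n_0})\ge1$. This proves (2.15).

At $n=n_0$, equation (2.17) is impossible. Hence $b$ is outside the range of $I+\mathcal W$, and Lemma 2.5(b) gives $\|x_{n_0+1}\|\to\infty$.

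It remains to exclude a return at a later fixed step. We claim that for each $n$ there is $c_n>0$ such that

$$\|T_d(x_n^{\otimes d})\|\ge c_n\|x_n\|^d\qquad\text{w.h.p.} \tag{2.18}$$

Apply the Gram–Schmidt process to $x_0,\dots,x_n$, obtaining orthonormal vectors $\theta_0,\dots,\theta_n$. If a dependence occurs, choose the next vector by a fixed measurable rule. Let $U_j=\operatorname{span}\{\theta_0,\dots,\theta_j\}$, with $U_{-1}=\{0\}$. Let $E_j$ be the orthogonal complement in $E$ of $(U_j^\perp)^{\otimes d}$.

Since $d\ge2$, the restriction $T|_{E_j}$ determines $G_N(x)$ and $G_N'(x)$ for $x\in U_j$. It therefore determines $\theta_{j+1}$, and (F2) applies. Given the observations through $E_{j-1}$, the vector $T_d(\theta_j^{\otimes d})$ is $\mathcal N(0,I/N)$. All other vectors $T_d(\theta_{i_1}\otimes\cdots\otimes\theta_{i_d})$ with indices at most $j$ are already known. Its distance from their span is thus at least $\frac12$ w.h.p.

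Together with (F1), this shows that w.h.p. every unit vector $v=\sum_{i\le n}t_i\theta_i$ satisfies

$$\|T_d(v^{\otimes d})\|\ge\max_{0\le j\le n}\Big(\tfrac12|t_j|^d-d\,\Theta\sum_{i>j}|t_i|\Big).$$

The right side is continuous on the unit sphere of $\mathbb R^{n+1}$. It is positive there, as the last nonzero coordinate shows. This proves (2.18).

Finally, $G_N'(x_n)x_{n+1}=\sum_k(k-1)a_kT_k(x_n^{\otimes k})$. By (F1) and (2.18), there is a constant $C$ such that, w.h.p., $\|x_n\|\ge1$ implies

$$C\|x_n\|^{d-1}\|x_{n+1}\|\ge(d-1)a_dc_n\|x_n\|^d-C\|x_n\|^{d-1}.$$

So $\|x_n\|\to\infty$ implies $\|x_{n+1}\|\to\infty$. □

We next determine how much can be gained by changing the scheme. Let $\Psi_m(x)=w_m$ be the usual Newton continuation,

$$w_0=x,\qquad w_j=w_{j-1}-G'(w_{j-1})^{-1}\big(G(w_{j-1})-(1-\tfrac jm)G(x)\big),\qquad1\le j\le m .$$

Its last step is an ordinary Newton step, so $\Psi_m$ is a scheme of order two.

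**THEOREM 2.7.** *Fix $\xi$, a scheme $\Phi$ of order $p\ge2$, and $0<r<r_0$. There is $m$ such that, for all large $\ell$, the scheme $\Phi^\ell\circ\Psi_m$ has radius at least $r$. Hence the supremum of the radii of schemes of any prescribed order is $r_0$.*

*Proof.* Put $\hat x_0=re$. For $0\le s\le1$, define $v_0=s\hat x_0$ and $v_{j+1}=s\mathcal G(\hat x_0)-\mathcal H(v_j)$. Then $\langle v_j,\hat x_0\rangle=sr^2$, and (2.3) gives

$$\|v_{j+1}\|^2=h(s)+\xi(\|v_j\|^2),\qquad h(s)=s^2r^2+s^2\xi(r^2)-2s\xi(sr^2).$$

Since $r<r_0$,

$$h'(s)=2sr^2\big(1-\xi'(sr^2)\big)+2\big(s\xi(r^2)-\xi(sr^2)\big)\ge0 .$$

Thus $h(s)\le h(1)=r^2-\xi(r^2)$, and $\|v_j\|\le r$ by induction.

By (2.4), each coordinate of $v_j$ is eventually constant in $j$, and it is a polynomial in $s$. The limiting coordinates define $v(s)\in\mathcal F$ with

$$\|v(s)\|\le r,\qquad\mathcal G(v(s))=s\mathcal G(\hat x_0).$$

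By (2.4) again, $\mathcal G$ is injective. Therefore $v(1)=\hat x_0$ and $v(0)=0$. Also, for $r<r'<r_0$, the path $v$ is the image under $\Delta_{r/r'}$ of the path constructed for $r'$. Its tails are thus uniformly small, so $v$ is continuous.

The derivative $\mathcal G'$ is invertible along this compact path, and hence has uniformly bounded inverse near it. For all sufficiently small $\varepsilon$, a Newton step for the equation $\mathcal G(w)=s\mathcal G(\hat x_0)$ maps the closed $2\varepsilon$-ball around $v(s)$ into the closed $\varepsilon$-ball, uniformly in $s$.

Take $\varepsilon$ also below the radius given by Lemma 2.1 for $\Phi$ and $\Theta=1$. Choose $m$ so that consecutive points $v(1-j/m)$ are within $\varepsilon$ of each other. Induction gives $\|\Psi_m(\hat x_0)\|\le\varepsilon$. Hence $\Phi^\ell(\Psi_m(\hat x_0))\to0$ as $\ell\to\infty$.

For large $\ell$, this point lies in a ball on which both $\Phi$ and $\Psi_m$ are defined and at least halve the norm. The model run of $\Phi^\ell\circ\Psi_m$ from $re$ then never stops, so its radius is at least $r$. This scheme has order $2p^\ell$. The bound $R\le r_0$ completes the proof. □

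**REMARK 2.8.**

*(a) Computing the radius.* Every inner product in the model run is a rational function of $r^2$, obtained as follows. Put $v_0=re$, and let $v_1,v_2,\dots$ be the successive solutions of the linear systems. By induction, each $v_j$ is a constant multiple of $v_0$ plus a linear combination of vectors $\mathcal H(w)$ and $\mathcal H'(w)v_i$. Here $i\le j$, and each $w$ is a fixed linear combination of $v_0,\dots,v_{j-1}$.

Thus (2.3) gives a linear system for the numbers $\langle v_j,v_i\rangle$ with $i<j$, followed by a linear equation for $\|v_j\|^2$. The coefficients are polynomials in inner products already found. The matrices tend to the identity as $r\to0$, so Cramer's rule applies for small $r$. By the dilation identity, the inner products are convergent power series in $r^2$ on their intervals of definition. The rational formulas therefore hold throughout those intervals.

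Each $\sigma^2$ is consequently a nondecreasing rational function of $r^2$. One finds $r_n$ by solving finitely many equations $\sigma^2=1$ in succession. By (2.7), this determines $R$ with relative error $O(p^{-n})$.

*(b) Normalization.* The iterates of (2.1) are unchanged when $G$ is multiplied on the left by an invertible matrix, and they commute with translations. The results therefore apply whenever $G'(x_*)^{-1}G(x_*+\cdot)$ has the law (1.3). The conditioning statements then concern $G'(x_*)^{-1}A_j$, which is the normalization of [1].

*(c) The ball.* Take $\theta$ uniform on the sphere and apply Markov's inequality. For each fixed $r<R$, the proportion of points on the sphere of radius $r$ that give (2.8) and bounded inverses tends to one in probability. For each fixed $r>R$ and each $K$, the proportion for which all inverses are bounded by $K$ tends to zero. No ball convergence theorem with inverse bounds independent of $N$ can therefore reach beyond $R$.

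*(d) Limits of the results.* For a general scheme and $r>R$, we prove loss of conditioning, which does not by itself imply divergence in exact arithmetic. For Newton's method we exclude a return within any fixed number of steps, but not within a number of steps growing with $N$. We give no rate of convergence in $N$.

## 3. Numerical examples

The values below are evaluations of the limiting formulas. They do not come from simulation.

**EXAMPLE 3.1.** Let $\xi(t)=t^k$. Newton's radius and the supremum over all schemes are

$$R=(k^2-k+1)^{-1/(2k-2)},\qquad r_0=k^{-1/(2k-2)} .$$

They are about $0.577$ and $0.707$ for $k=2$, and about $0.615$ and $0.760$ for $k=3$. For $k=2$, recursion (2.16) gives the following limits of $\|x_n\|$.

| $n=0$ | $n=1$ | $n=2$ | $n=3$ | $n=4$ |
|---|---|---|---|---|
| 0.570 | 0.549 | 0.478 | 0.311 | 0.107 |
| 0.580 | 0.588 | 0.623 | 0.820 | $\infty$ |

**EXAMPLE 3.2.** Consider (1.2) for any $\xi$. The coefficient of $e$ in $\hat y_0$ is $r/3$. In (2.5) for the operator $J_c$, keep only the coordinate $e^{\otimes(d-1)}$. This gives

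$$\sqrt d\,a_d\,\big|1-c(1-3^{1-d})\big|\,R^{d-1}\le1\qquad\text{for }c=\frac{3\alpha}4\text{ and }c=\frac{5\gamma}{2+2\gamma}.$$

Every member of the family has order six and a positive radius, but the radius tends to zero as $|\alpha|\to\infty$ or $\gamma\to-1$.

**EXAMPLE 3.3.** Let $\xi(t)=t^2$, and take $\alpha=2$, $\gamma=\frac32$ in (1.2). Write $w=x-u_1$ for the Newton point. Since $G'$ is affine, $J_{3/2}=G'(w)$. From (2.2),

$$G'(w)\big(\tfrac34u_2+\tfrac98u_3\big)=\tfrac34(J_0-J_1)u_1=G(w).$$

The scheme therefore reduces to

$$z=w-G'(w)^{-1}G(w),\qquad\Phi(x)=z-G'(w)^{-1}G(z).$$

The map $x\mapsto z$ is Jarratt's fourth order method. Here it equals two Newton steps, so its radius is $1/\sqrt3$.

For the full scheme, start the model run at $re$. Then $\|w\|^2=q_1=r^4/(1-2r^2)$ and $\|z\|^2=q_2=q_1^2/(1-2q_1)$. With $\mathcal W=\mathcal H'(w)$,

$$\hat x_1=\mathcal W(I+\mathcal W)^{-2}[w,w]-(I+\mathcal W)^{-1}[z,z].$$

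The vectors $\mathcal W^j[w,w]$ and $\mathcal W^j[z,z]$ are supported on trees of Strahler number $2$ and $3$, respectively, with exactly $j+1$ vertices of that number. They are therefore pairwise orthogonal. Their squared norms are $(2q_1)^jq_1^2$ and $(2q_1)^jq_2^2$. Summing the series gives

$$\|\hat x_1\|^2=\frac{q_1^3(2+5q_1)}{(1-2q_1)^3}.$$

At $r^2=5/16$ we have $q_1=25/96$ and $\|\hat x_1\|^2>0.53>r_0^2$. The model run stops.

At $r^2=2/7$ we have $q_1=4/21$ and $\|\hat x_1\|^2<0.09$. For any $x\in\mathcal F$ with $\|x\|\le0.3$, the Neumann series gives

$$\|w\|\le\frac{\|x\|^2}{1-2\|x\|}\le0.75\|x\|,\qquad\|z\|\le\frac{\|w\|^2}{1-2\|w\|}\le0.31\|x\|,$$

and

$$\|\Phi(x)\|\le\frac{2\|w\|+\|z\|}{1-2\|w\|}\,\|z\|\le0.31\|x\| .$$

So this run never stops. We conclude that

$$0.534<\sqrt{2/7}\le R\le\sqrt{5/16}<0.560 .$$

This radius is more than twice the Lipschitz bound in the Introduction, and strictly smaller than Newton's radius.

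**EXAMPLE 3.4.** A classical method of higher order can also have a larger ball than Newton's method. Let $\xi(t)=t^2$, and consider the third order midpoint scheme

$$\Phi(x)=x-G'\big(\tfrac12(x+w)\big)^{-1}G(x),$$

where $w$ is the Newton point of $x$. Put $B(u,v)=\frac12([u,v]+[v,u])$. In the model,

$$w=B(x,x-2w),\qquad\Phi(x)=B(x,w)-B(x+w,\Phi(x)).$$

Take $r^2=\frac13$, so that $\|w\|^2=\frac13$. The two solves have $\sigma^2=\frac23$ and $\sigma^2=\frac13$. For $c=\langle w,\hat x_1\rangle$ and $q=\|\hat x_1\|^2$, identities (2.3) give

$$c=-\tfrac13\big(\tfrac13-c\big),\qquad q=\tfrac16\big(\tfrac13-2c+q\big)+\tfrac12\big(\tfrac q3+c^2\big).$$

Hence $c=-\frac16$ and $q=\frac3{16}$. The Newton point $w'$ of $\hat x_1$ is orthogonal to $w$. With $c'=\langle\hat x_1,w'\rangle$, we find

$$c'=-cq+cc',\qquad(1-2q)\|w'\|^2=q^2-4qc'+2c'^2 .$$

Thus $c'=\frac3{112}$ and $\|w'\|<0.163$. Whenever $\|x\|+\|w\|<1$, we have

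$$\|\Phi(x)\|\le\frac{\|x\|\,\|w\|}{1-\|x\|-\|w\|}.$$

This gives $\|\hat x_2\|<0.18$. It also shows that $\|\Phi(x)\|\le\frac12\|x\|$ for $\|x\|\le0.3$. By continuity, the model run never stops for $r$ slightly larger than $1/\sqrt3$.

On the quadratic ensemble, the radii are therefore ordered as follows:

$$R_{(1.2),\ \alpha=2,\ \gamma=3/2}\ <\ R_{\rm Newton}=R_{\rm Jarratt}=\frac1{\sqrt3}\ <\ R_{\rm midpoint}\ \le\ \frac1{\sqrt2}.$$

## References

[1] Argyros, I. K., George, S., Ball convergence of a novel bi-parametric iterative scheme for solving equations, *Malaya J. Mat.*, 8(3)(2020), 1228–1233.

[2] Bahl, A., Cordero, A., Sharma, R., Torregrosa, J. R., A novel bi-parametric sixth order iterative scheme for solving nonlinear systems and its dynamics, *Appl. Math. Comput.*, 357(2019), 147–166.

[3] Benning, F., Döring, L., Gradient span algorithms make predictable progress in high dimension, *J. Mach. Learn. Res.*, 27(2026); arXiv:2410.09973.

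[4] Bolthausen, E., An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Comm. Math. Phys.*, 325(2014), 333–366.

[5] Bürgisser, P., Cucker, F., On a problem posed by Steve Smale, *Ann. of Math.*, 174(2011), 1785–1836.

[6] Butcher, J. C., An algebraic theory of integration methods, *Math. Comp.*, 26(1972), 79–106.

[7] Celentano, M., Cheng, C., Pananjady, A., Verchand, K. A., State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees, arXiv:2507.19611 (2025).

[8] Chandrasekher, K. A., Pananjady, A., Thrampoulidis, C., Sharp global convergence guarantees for iterative nonconvex optimization with random data, *Ann. Statist.*, 51(2023), 179–210.

[9] Esparza, J., Kiefer, S., Luttenberger, M., Newtonian program analysis, *J. ACM*, 57(6)(2010), Article 33.

[10] Fedeli, S. B., Fyodorov, Y. V., Ipsen, J. R., Nonlinearity-generated resilience in large complex systems, *Phys. Rev. E*, 103(2021), 022201; arXiv:2008.04622.

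[11] Gordon, Y., Some inequalities for Gaussian processes and applications, *Israel J. Math.*, 50(1985), 265–289.

[12] Jones, C., Pesenti, L., Fourier analysis of iterative algorithms, arXiv:2404.07881 (2024).

[13] Montanari, A., Subag, E., On Smale's 17th problem over the reals, arXiv:2405.01735 (2024).

[14] Rheinboldt, W. C., An adaptive continuation process for solving systems of nonlinear equations, *Banach Center Publ.*, 3(1978), 129–142.

[15] Thrampoulidis, C., Oymak, S., Hassibi, B., Regularized linear regression: A precise analysis of the estimation error, *Proc. Mach. Learn. Res.*, 40(2015), 1683–1709.

[16] Traub, J. F., Woźniakowski, H., Convergence and complexity of Newton iteration for operator equations, *J. ACM*, 26(1979), 250–258.

[17] Wang, X., Convergence of Newton's method and uniqueness of the solution of equations in Banach space, *IMA J. Numer. Anal.*, 20(2000), 123–134.
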